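\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\DG}{\mathcal D_{\mathcal N}}
\newcommand{\Dftl}{\mathcal D^{FtL}}
\newcommand{\Dlwr}{\mathcal D^{LWR}}
\newcommand{\Dpath}{\mathcal D^{path}}
\newcommand{\step}[2]{\medskip\noindent\textbf{(#1) #2}}

\title{Comparing traffic states across scales on road networks:\\ the many-particle limit and its optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Cristiani and Saladino proved that, on a single road, the vehicle-by-vehicle distance between two Follow-the-Leader states converges to the Wasserstein distance between the corresponding macroscopic densities. We extend this theorem to every network made of merges and diverges, cycles included, where the limit is a path-by-path transport distance. To do so we prove that the fully coupled microscopic system, which has no priority rule, converges to a unique macroscopic solution. For vehicles of length $\ell$ the error is $O(\ell\log(1/\ell))$, and this order is optimal. The data may contain vacuum and need not have bounded variation; if there are diverges, they must stay below the jam density. Counterexamples show that neither this condition nor the restriction on the junctions can be dropped.
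\end{abstract}

\section{Introduction}

This paper concerns the passage from the Follow-the-Leader (FtL) model to the Lighthill--Whitham--Richards (LWR) model on road networks, and what becomes of the distance between two traffic states in this passage.

On a single road the many-particle limit is due to Di Francesco and Rosini \cite{DR}. Other proofs and extensions were given by Di Francesco et al.\ \cite{DFR}, Holden and Risebro \cite{HR}, Ancona et al.\ \cite{ABR} and Di Francesco \cite{DF}, and {\O}rke \cite{Or} obtained a rate of order $1/2$ for the densities. Cristiani and Saladino \cite[Sect.~4.1]{CSal} compared two runs of the model, with linear velocity laws and $BV$ data bounded away from zero on an interval. They proved that the vehicle-by-vehicle distance equals the Wasserstein distance between the empirical measures, and that it converges to the Wasserstein distance between the LWR solutions. They also showed that both statements fail on a merge. The limit in that case was not identified.

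Less is known on networks. The model used in \cite{CSal} is that of Cristiani and Sahu \cite{CSah}, in which each driver follows the nearest vehicle along his or her own path. Its limit is derived in \cite{CSah} for one path at a time, the other populations being given. Convergence of the coupled system is left open in both papers. Colombo et al.\ \cite{CHM} proposed a microscopic model with priorities. Cardaliaguet and Forcadel \cite{CF} proved a limit theorem for a single diverge with random turning. Cardaliaguet \cite{Ca} proved one for a single merge, regulated by a traffic light whose period is large on the microscopic scale. We know of no earlier convergence theorem for the coupled system of \cite{CSah}.

Here we prove such a theorem for all networks of merges and diverges, and we deduce the limit of the distances, with a rate. In the limit, each junction lets through as much traffic as the order of the vehicles allows, and queues that compete at a merge are served equally. Equal sharing was observed for the macroscopic multi-path scheme \cite{BC,CSah}, but it is not imposed on the vehicles, and proving it is the main difficulty. The theorem of \cite{CSal} is the case of one road. Our error bound is for the vehicle counts, and so it is not comparable with the bound for the densities in \cite{Or}.

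Several tools are borrowed. Vehicle counts and the Lax--Hopf formula go back to Newell \cite{Ne} and underlie the link transmission models \cite{HPS,Ji}. Our junction conditions are cumulative versions of Daganzo's rules \cite{Da}. The use of a positive supply to stabilize diverges comes from Han et al.\ \cite{HPF}, and our stability estimate at merges is an approximate form of the Lipschitz continuity of processor sharing \cite{DuR}. We also use logarithmic boundary barriers in the manner of Lasry and Lions \cite{LL}, and the reading of an upwind scheme as a Markov chain \cite{KD}. The order $\ell\log(1/\ell)$ is the analogue of the optimal vanishing viscosity rate in the whole space \cite{CD}.

Section \ref{sec:ing} presents the two models and Section \ref{sec:dist} the distances. Section \ref{sec:main} contains the theorem and its proof. Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:concl} some concluding remarks.

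\section{Ingredients}\label{sec:ing}

\subsection{Road networks}

The network $\mathcal N$ is a finite connected directed graph in which no road joins a vertex to itself. A road $e$ is a copy of $[0,L_e)$, and the roads that lead to destinations have $L_e=\infty$. A vertex with no incoming road is an \emph{origin}. The other vertices are \emph{junctions}. A \emph{path} $\alpha$ is a sequence of distinct consecutive roads that starts at an origin and ends with an infinite road. It is parametrized by arclength $x\geq0$. A single road is the network $[0,\infty)$, which is no restriction for compactly supported data. We make three assumptions.

\begin{itemize}
\item[(H1)] The velocity law $v\in C^2([0,1])$ is the same on all roads, $v(1)=0$, and $f(\rho)=\rho v(\rho)$ satisfies $f''\leq-\kappa<0$.
\item[(H2)] Each junction is a \emph{merge} (one outgoing road) or a \emph{diverge} (one incoming road and several outgoing roads).
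\item[(H3)] The initial densities $\bar\eta^\alpha\geq0$ of the paths are measurable and compactly supported. Their sum $\bar\rho$ on each road is at most $1$. If $\mathcal N$ has a diverge, then $\bar\rho\leq\rho_*$ for some $\rho_*\in(0,1)$.
\end{itemize}

We write $\sigma$ for the maximum point of $f$, and
\[
F=f(\sigma),\qquad V=v(0),\qquad c_*=\max|f'|\geq V,\qquad \tau_0=\min\{1,\min_eL_e/c_*\}.
\]
A final time $t_f$ is fixed throughout.

\subsection{FtL model}

Vehicles have length $\ell\leq1/2$, and each has a prescribed path. The \emph{gap} $d\in[0,\infty]$ of a vehicle is its distance to its \emph{leader}, the nearest vehicle ahead on its path, whatever the path of the latter. Ties in position are broken by a fixed ranking. As in \cite{CSah,CSal}, the vehicle moves according to
\begin{equation}\label{ftl}
\dot y=w(d/\ell),\qquad w(s)=v(1/s)\ \text{ for }1\leq s\leq\infty,\qquad w(s)=0\ \text{ for }s\leq1.
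\end{equation}
Leaders change only when a junction is crossed, which happens finitely often. Hence \eqref{ftl} has a unique solution. At crossing times, speeds and gaps are understood as limits from the left.

From (H1) we get $v'\leq-\kappa/2$. For $s\geq1$, the derivative $w'(s)$ thus lies between two positive multiples of $s^{-2}$, and $w''(s)=s^{-3}f''(1/s)$. Put $\omega(s)=w'(\max\{s,1\})$, with the right derivative at $1$. Then
\begin{equation}\label{tangent}
w(s')\leq w(s)+\omega(s)(s'-s)\qquad\text{for } s\geq0,\ s'\geq1.
\end{equation}

The microscopic counts and the initial macroscopic counts are
\[
N_\ell^\alpha(t,x)=\ell\,\#\{\text{vehicles of path $\alpha$ at positions}\geq x\text{ at time }t\},\qquad
\bar N^\alpha(x)=\int_x^\infty\bar\eta^\alpha .
\]
An initial configuration is \emph{admissible with accuracy $\delta$} if
\begin{itemize}
\item it lies in a fixed bounded set that contains the supports of the data;
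\item every interval $I$ of a road contains at most $|I|/\ell+C_0$ vehicles;
\item $|N_\ell^\alpha(0,\cdot)-\bar N^\alpha|\leq\delta$ for all $\alpha$.
\end{itemize}
The \emph{standard discretization}, which is the operator $E_n$ of \cite{CSal} applied to each path, puts one vehicle at the front of the support of $\bar\eta^\alpha$ and the others where $\bar N^\alpha=\ell,2\ell,\dots$. It is admissible with $\delta=\ell$.

The constants $c,C>0$ may depend on $\mathcal N$, $v$, $t_f$, $\rho_*$, $C_0$, the bounded set and the exponent $p$ below, but not on $\ell$ or $\delta$.

\begin{lemma}\label{lem:micro}
The following hold on any network, for admissible initial configurations.
\begin{itemize}
\item[(a)] Vehicles keep their order on each road. Once a vehicle has moved on a road, it stays at least $\ell$ behind its predecessor while both are on that road.
\item[(b)] At most one vehicle leaves a road at a time. When a vehicle enters a road, those that were on it earlier have reached $x=\ell$.
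\item[(c)] At all times, an interval $I$ of a road contains at most $|I|/\ell+C$ vehicles.
\end{itemize}
\end{lemma}

\begin{proof}
A vehicle moves only when its gap exceeds $\ell$, and a gap of at most $\ell$ to a given vehicle cannot decrease. A vehicle that crosses a junction has moved at times arbitrarily close to the crossing. This gives (a) and (b).

For (c), a vehicle that has not moved on its road is at its initial position or has just entered. By (b), there are boundedly many of the second kind. Let $I'\subset I$ be the interval spanned by those of the first kind. The vehicles between them were in $I'$ at time $0$, so their number is at most $|I'|/\ell+C_0$. By (a), each remaining vehicle in $I$, except the foremost, has a gap of length at least $\ell$ in $I$. These gaps overlap neither each other nor $I'$.
\end{proof}

The next lemma compares the speed of a vehicle with that of a Lipschitz density. We extend $v$ to $[0,\infty)$ by $v(r)=v'(1)(r-1)$ for $r>1$. Then $f$ is $C^1$ and $f''\leq-\kappa$ a.e.

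\begin{lemma}\label{lem:cons}
Let $\Lambda>0$, let $r$ be a real function and put $r_0=r(y)$.
\begin{itemize}
\item[(a)] Suppose that $r$ is $\Lambda$-Lipschitz on $I=[y,y+\sqrt{\ell/\Lambda}]$, that $r_0>0$ and $d>\ell$, and that $\int_y^xr\leq\ell$ for all $x\in I$ with $x\leq y+d$. Then $r_0w(d/\ell)\leq f(r_0)+C\Lambda\ell$.
\item[(b)] Suppose that $r:\mathbb R\to[0,1]$ is $\Lambda$-Lipschitz, and that $d=\infty$ or $\int_y^{y+d}r\geq\ell$. Then $r_0w(d/\ell)\geq f(r_0)-C\Lambda\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $r_0^2\leq4\Lambda\ell$, use $r_0V-f(r_0)\leq Cr_0^2$. Otherwise $r>r_0/2$ on $[y,y+2\ell/r_0]\subset I$. Hence $\int_y^{y+d_0}r=\ell$ for some $d_0<2\ell/r_0$, and $d\leq d_0$. It follows that $w(d/\ell)\leq v(\ell/d_0)$, while $r_0|\ell/d_0-r_0|\leq r_0\Lambda d_0\leq2\Lambda\ell$.

(b) The case $d=\infty$ is clear. Otherwise take $d_0\leq d$ with $\int_y^{y+d_0}r=\ell$ and put $\bar r=\ell/d_0\leq1$. Then $w(d/\ell)\geq v(\bar r)$, which suffices if $\bar r\leq r_0$. If $\bar r>r_0$, use $r_0(\bar r-r_0)\leq\bar r\Lambda d_0=\Lambda\ell$.
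\end{proof}

\subsection{LWR model}

The multi-path LWR model is the system
\begin{equation}\label{lwr}
\partial_t\eta^\alpha+\partial_x\big(\eta^\alpha v(\rho)\big)=0\qquad\text{along each path }\alpha,
\end{equation}
where $\rho$ is the total density. We select a solution by conditions on the counts. Let
\[
\Gamma(t,x)=\max_{0\leq r\leq1}\big(tf(r)-xr\big)\quad\text{for }t\geq0,\qquad \Gamma=+\infty\quad\text{for }t<0.
\]
For $t\geq0$, the function $\Gamma$ is convex, subadditive, positively homogeneous and Lipschitz. It is nondecreasing in $t$ and nonincreasing in $x$. Moreover $\Gamma(t,x)\geq Ft-\sigma x$, with equality at $x=0$, and $\Gamma(t,x)=\max\{-x,0\}$ for $|x|\geq c_*t$. For $t>0$, the maximizer $r=-\Gamma_x$ is $1/(\kappa t)$-Lipschitz in $x$, we have $\Gamma_t=f(r)$, and $f'(r)$ lies between $0$ and $x/t$.

A \emph{family of counts} consists of functions $N^\alpha\geq0$ on $[0,t_f]\times[0,\infty)$, nondecreasing in $t$ and nonincreasing in $x$, with $N^\alpha(\cdot,0)$ constant. For $P\in[0,t_f]\times[0,L_e]$, let $N_e(P)$ be the sum of the values $N^\alpha(P)$ over the paths through $e$, each read at the corresponding point of the path. Let $\partial_e$ be the set of those $P$ that lie at time $0$ or at an end of $e$.

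When a junction is under discussion, we use the coordinate $x\leq0$ on its incoming roads and $x\geq0$ on its outgoing roads. For each of these roads we set
\begin{gather*}
U_e(P)=\inf\{N_e(P_0)+\Gamma(P-P_0):\ P_0\text{ at time $0$ or at the far end of }e\},\\
q_e(t)=N_e(t,0),\qquad g_e(t)=U_e(t,0)-q_e(t).
\end{gather*}
On an incoming road, $g_e$ is the mass held back by the junction. On an outgoing road, it is the unused room. The sum of the $q_e$ over the incoming roads equals their sum over the outgoing roads, and we denote it by $Q$.

\begin{definition}
Let $\eps\geq0$. A family of counts is an \emph{$\eps$-solution} if $|N^\alpha(0,\cdot)-\bar N^\alpha|\leq\eps$ for all $\alpha$ and the following conditions hold.
\begin{itemize}
\item[(S1)] \emph{First in, first out.} For any two points $P,P'$ of $[0,t_f]\times[0,L_e]$, the differences $N^\alpha(P)-N^\alpha(P')$ for the paths through $e$ are all $\geq0$ or all $\leq0$.
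\item[(S2)] \emph{Lax--Hopf formula.} For any two such points,
\[
\inf_{P_0\in\partial_e}\big(N_e(P_0)+\Gamma(P'-P_0)\big)-\eps\ \leq\ N_e(P')\ \leq\ N_e(P)+\Gamma(P'-P)+\eps .
\]
\item[(S3)] \emph{Maximal flux.} For each junction and each $t$ there is $s\in[0,t]$ with $Q(t)\geq Q(s)+F(t-s)-\eps$, such that $g_e(s)\leq\eps$ either for all incoming roads or for some outgoing road.
\item[(S4)] \emph{Equal sharing.} If $k,k'$ enter the same junction and $g_k>\eps$ on $[t_1,t_2]$, then
\[
q_{k'}(t_2)-q_{k'}(t_1)\leq q_k(t_2)-q_k(t_1)+\eps .
\]
\end{itemize}
A \emph{solution} is a $0$-solution. Its densities are $\eta^\alpha=-\partial_xN^\alpha$ and $\rho=-\partial_xN_e$.
\end{definition}

We record some elementary consequences. An $\eps$-solution is an $\eps'$-solution for every $\eps'>\eps$. We have $g_e\geq-\eps$ and $g_e(0)\leq0$. By (H2), $Q$ is the count of one road, so (S2) gives
\begin{equation}\label{cap}
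0\leq Q(t)-Q(s)\leq F(t-s)+\eps\qquad\text{for } s\leq t.
\end{equation}
By subadditivity, $U_e(P')\leq U_e(P)+\Gamma(P'-P)$. Shifting $P_0$ back in time shows that $U_e$ is nondecreasing in $t$. Hence $U_e$ is Lipschitz in $(t,x)$. Finally, $\Gamma(\cdot,\pm L_e)$ is constant on $[0,\tau_0]$, so
\begin{equation}\label{delay}
\text{the infimum defining $U_e(t,0)$ may be restricted to times at most $(t-\tau_0)^+$.}
\end{equation}

\begin{remark}\label{rem:pde}
The densities of a solution satisfy \eqref{lwr} in the sense of distributions along whole paths, and $\rho$ is an entropy solution inside each road. Indeed, the counts are Lipschitz and $0\leq\rho\leq1$, by (S1) and (S2). At an interior point, $N_e$ is touched from above by a function $N_e(P_0)+\Gamma(\cdot-P_0)$ with $P_0\in\partial_e$ strictly earlier. Hence $\partial_tN_e=f(\rho)$ a.e. The bound $\Gamma_{xx}\leq C/(t+|x|)$ shows that $\partial_x\rho$ is locally bounded below, which is Oleinik's condition. Finally, the derivative of $N_e$ in the direction $(1,v(\rho))$ vanishes a.e., and by (S1) so does that of $N^\alpha$. Thus $\partial_tN^\alpha=\eta^\alpha v(\rho)$.
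\end{remark}

\section{Comparing traffic states}\label{sec:dist}

Consider two runs $\flat$ and $\sharp$, which may differ in their data and in their velocity laws. Each path has the same mass $\mathcal M_\alpha$ and the same number of vehicles in both runs. Let $\DG$ be the shortest-route distance on $\mathcal N$, with the orientation ignored. For $1\leq p<\infty$, let $W_p$ be the associated Wasserstein distance between measures of equal mass.

\subsection{Vehicle positions}
Let $y_{i,\alpha}$ be the $i$-th vehicle of path $\alpha$. Following \cite{CSal}, set
\[
\Dftl_p=\Big(\ell\sum_{i,\alpha}\DG(y^\flat_{i,\alpha},y^\sharp_{i,\alpha})^p\Big)^{1/p},\qquad
\pi^\alpha=\ell\sum_i\delta_{y_{i,\alpha}},\qquad\pi=\sum_\alpha\pi^\alpha .
\]
The distance $W_p(\pi^\flat,\pi^\sharp)\leq\Dftl_p$ treats the vehicles as interchangeable.

\subsection{Traffic densities}
The macroscopic distance of \cite{CSal} is $\Dlwr_p=W_p(\rho^\flat dx,\rho^\sharp dx)$. To keep track of the drivers, let $Y^\alpha(t,m)$ be the point of path $\alpha$ with coordinate $\sup\{x:N^\alpha(t,x)\geq m\}$. We define
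\[
\Dpath_p=\Big(\sum_\alpha\int_0^{\mathcal M_\alpha}\DG\big(Y^{\alpha,\flat}(t,m),Y^{\alpha,\sharp}(t,m)\big)^p\,dm\Big)^{1/p}.
\]
This is the cost of one particular transport plan. Hence $\Dpath_p\geq\Dlwr_p$, with equality exactly when that plan is optimal.

\section{Comparing the two scales on a road network}\label{sec:main}

\begin{theorem}\label{thm}
Assume (H1)--(H3) for both runs. Let the initial configurations be admissible with accuracy $\delta$, and put $\eps_\ell=\delta+\ell\log(1/\ell)$.
\begin{itemize}
\item[(i)] In each run the macroscopic problem has exactly one solution $N$, and
\[
\max_\alpha\ \sup_{t\leq t_f,\ x\geq0}|N_\ell^\alpha(t,x)-N^\alpha(t,x)|\leq C\eps_\ell .
\]
\item[(ii)] For $1\leq p<\infty$ and all $t\leq t_f$,
\[
\big|(\Dftl_p)^p-(\Dpath_p)^p\big|+\big|W_p(\pi^\flat,\pi^\sharp)^p-(\Dlwr_p)^p\big|\leq C\eps_\ell .
\]
\item[(iii)] Suppose that $\DG$ agrees with arclength along each path, as it does on a tree. Then
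\[
(\Dftl_p)^p=\sum_\alpha W_p(\pi^{\alpha,\flat},\pi^{\alpha,\sharp})^p,\qquad
(\Dpath_p)^p=\sum_\alpha W_p(\eta^{\alpha,\flat}dx,\eta^{\alpha,\sharp}dx)^p .
\]
\end{itemize}
\end{theorem}

For the standard discretization, $\eps_\ell=O(\ell\log(1/\ell))$. On a single road there is one path, so (ii), (iii) and Remark \ref{rem:pde} contain the theorem of \cite{CSal}. The theorem also covers the merges used as counterexamples there.

\begin{proof}
We may assume that $\ell$ is small, and we write $\lambda=\log(1/\ell)$. Steps (i.A)--(i.C) show that $N_\ell$ is a $C\eps_\ell$-solution. In these steps we drop the subscript $\ell$ from the counts. Steps (i.D) and (i.E) show that any two $\eps$-solutions are $C\eps$ apart.

\step{i.A}{The roads.}
Condition (S1) holds because vehicles keep their order. Number the vehicles of a road $e$ consecutively from the front, in such a way that $N_e(t,y_j(t))=j\ell$ unless a later vehicle is at the same point. By Lemma \ref{lem:micro}(c), we always have $0\leq N_e(t,y_j(t))-j\ell\leq C\ell$. We prove that (S2) holds with an error $\eps_0=C_1\ell\lambda$, for some constant $C_1\geq1$.

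\emph{Upper bound.} We may suppose that $L=L_e$ is finite, by cutting an infinite road at a point that no vehicle reaches. Fix $P=(s,y)$. For $t\geq s$ and $0<x<L$, put $\tau=t-s+\ell$ and
\[
\varphi(t,x)=N_e(P)+\Gamma(\tau,x-y)+A\ell\log\frac{L^2}{x(L-x)}+A'\ell\log\frac\tau\ell ,
\]
with constants $A,A'\geq1$ to be chosen. The function $N_e-\varphi$ is upper semicontinuous and tends to $-\infty$ at both ends of the road, so it attains its maximum. Suppose that it does so at $(t,x)$ with $t>s$.

Since $\varphi_t>0$, there is a vehicle at $(t,x)$. Let $j$ be the rearmost such vehicle and $d$ its gap. Following it back in time gives $\varphi_t\leq r_0w(d/\ell)$, where
\[
r_0=-\varphi_x=r+a-b,\qquad r=-\Gamma_x(\tau,x-y),\qquad a=\frac{A\ell}x,\qquad b=\frac{A\ell}{L-x}.
\]
In particular $r_0>0$ and $d>\ell$. For $x\leq x'\leq x+d$ with $x'<L$ we have $N_e(t,x')\geq(j-1)\ell$, so maximality gives $\varphi(t,x)-\varphi(t,x')\leq\ell$. On $[x,(x+L)/2]$ the function $-\varphi_x$ is $\Lambda$-Lipschitz, where
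\[
\Lambda\ell=\frac{\ell}{\kappa\tau}+\frac{a^2+4b^2}{A},\qquad\text{and}\qquad \sqrt{\ell/\Lambda}\leq\frac{L-x}2 .
\]
Lemma \ref{lem:cons}(a) and the concavity of $f$ now give
\[
f(r)+\frac{A'\ell}\tau=\varphi_t\leq f(r)+f'(r)(a-b)-\frac\kappa2(a-b)^2+\frac{C\ell}\tau+\frac CA(a^2+b^2).
\]
Since $-(L-x)/\tau\leq f'(r)\leq x/\tau$, we have $f'(r)(a-b)\leq2A\ell/\tau$. Since $ab=(A\ell/L)(a+b)$, we have $(a-b)^2\geq(a^2+b^2)/2-4(A\ell/L)^2$. Choosing first $A$ and then $A'$ large yields a contradiction.

The maximum is therefore attained at $t=s$, where $N_e-\varphi\leq C\ell$ by Lemma \ref{lem:micro}(c). This proves the upper bound for $\ell\leq x\leq L-\ell$. Lemma \ref{lem:micro}(c) extends it to $[0,L]$.

\emph{Lower bound.} Here $L=L_e$ may be infinite. Fix $P'=(t',x')$ and let $\mu$ be the infimum in (S2). Put $\tau=t'-t+\ell$ and
\[
\varphi(t,x)=-\Gamma(\tau,x'-x)+A'\ell\log\frac\tau\ell,\qquad h_j(t)=j\ell-\varphi(t,y_j(t)).
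\]
Then $r=-\varphi_x\in[0,1]$ is $1/(\kappa\tau)$-Lipschitz in $x$, and $\dot h_j=r\dot y_j-f(r)+A'\ell/\tau$. Minimize $h_j(t)$ over the pairs with $t\leq t'$ and $y_j(t)\in[0,L]$. We claim that the minimum is at least $\mu-C\ell\lambda$.

This is clear if the minimum point $(t,y_j)$ lies in $\partial_e$. Otherwise $\dot h_j\leq0$ there, and for large $A'$ Lemma \ref{lem:cons}(b) forces $d<\infty$ and $\int_{y_j}^{y_j+d}r<\ell$. If vehicle $j-1$ were in $[0,L]$, this would give $h_{j-1}<h_j$. Hence $y_j+d\geq L$ and $N_e(t,L)=(j-1)\ell$. Thus $h_j\geq N_e(t,L)-\varphi(t,L)$, and the claim holds again.

Apply the claim to the first vehicle strictly behind $x'$ at time $t'$. It has $j\ell=N_e(P')+\ell$ and $\varphi(t',y_j)\geq\varphi(P')=-F\ell$, so $N_e(P')\geq\mu-C\ell\lambda$. If there is no such vehicle, then $N_e(P')=N_e(t',0)\geq\mu$.

\emph{A consequence.} At a junction, call a point $(t,x)$ of an adjacent road $e$ \emph{tied} if $U_e(t,x)>N_e(t,x)+\eps_0$. At a tied point, (S2) gives $N_e(t,x)\geq\inf_s(q_e(s)+\Gamma(t-s,x))-\eps_0$. The convex function $x\mapsto\Gamma(t-s,x)+\sigma x$ is minimal at $0$. With the upper bound in (S2), we obtain
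\begin{equation}\label{tied}
N_e(t,x)+\sigma x\geq N_e(t,x')+\sigma x'-2\eps_0\qquad\text{if $(t,x)$ is tied and $x'$ is between $x$ and $0$.}
\end{equation}

\step{i.B}{Maximal flux.}
Fix a junction and a time $t>0$. We construct a backward characteristic from $(t,0)$ by means of a random walk. Let $\bar s=2/\sigma$ and $J=[\sigma/2,(1+\sigma)/2]$. The walker goes \emph{backward} in time, begins with a restart at time $t$, and has three kinds of moves.
\begin{itemize}
\item \emph{Restart} at time $s$. The walker picks an incoming road with the largest $g_e(s)$. At frozen time, it slides upstream from the junction to the vehicle that is first on this road just before $s$. If there is none, it slides to the far end.
\item \emph{Ride.} It follows its vehicle. If it is on an outgoing road and reaches the time at which that vehicle crossed the junction, it restarts.
\item \emph{Jump.} While the gap $d$ of its vehicle is at most $\bar s\ell$, it jumps to the leader at rate $\omega(d/\ell)/\ell$.
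\end{itemize}
It stops at time $0$, at the far end of an incoming road, or within $\bar s\ell$ of the far end of an outgoing road. A \emph{visit} is the beginning of a restart or a jump across the junction. Restarts occur at distinct times, which except for the first are crossing times, and any two jumps across the junction are separated by a restart. So there are at most $C/\ell$ visits.

When the walker is at $(t',x)$ after $m$ jumps, put
\[
Z_r=m\ell-rx-f(r)(t-t'),\qquad r\in J.
\]
We claim that $\exp(-\theta Z_r/\ell)$ is a supermartingale, for a small constant $\theta>0$. Slides increase $Z_r$. During a ride with gap $\xi\ell$, the drift of this process has the sign of
\[
-\theta\big(rw(\xi)-f(r)\big)+\mathbf 1_{\{\xi\leq\bar s\}}\,\omega(\xi)\big(\exp(\theta(r\xi-1))-1\big).
\]
For $\xi>\bar s$ this is nonpositive, because $f(r)=rw(1/r)$ and $1/r\leq\bar s$. For $1\leq\xi\leq\bar s$, the uniform concavity of $w$ on $[1,\bar s]$ gives
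\[
rw(\xi)-f(r)\geq\omega(\xi)(r\xi-1)+c(r\xi-1)^2,
\]
so the expression is at most $(C\theta^2-c\theta)(r\xi-1)^2\leq0$. For $\xi<1$ it is no larger than for $\xi=1$. This proves the claim.

By the maximal inequality, the probability that $Z_r$ falls by more than $3\ell\lambda/\theta$ below its value at a given visit is at most $\ell^3$. Take a union bound over the visits and over a grid of mesh $\ell$ in $J$, and note that $Z_r$ is Lipschitz in $r$. The total probability is $O(\ell)$. We can thus fix a realization in which
\begin{equation}\label{good}
\text{for all $r\in J$, $Z_r$ never falls more than $C\eps_0$ below its value at an earlier visit.}
\end{equation}

Let $s$ be the time of the last visit of this walk. At time $t'$, give the label $Q(t')+i\ell$ to the $i$-th vehicle of each incoming road. Give the label $Q(0)+i\ell$ to the $i$-th vehicle that has crossed the junction. Before the last visit the walker meets no other vehicles, since it cannot return from one that started on an outgoing road. Its label never increases, and it drops by at least $\ell$ at each jump. The label is $Q(t)+O(\ell)$ at the start and $Q(s)+O(\ell)$ just before the last visit. So the number $m$ of jumps up to then satisfies $m\ell\leq Q(t)-Q(s)+C\ell$, and \eqref{good} with $r=\sigma$ gives
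\[
Q(t)\geq Q(s)+F(t-s)-C\eps_0 .
\]

After the last visit the walker stays on one road $e$. This is an outgoing road, or an incoming road with the largest $g_e(s)$. To obtain (S3), it is therefore enough to show that $g_e(s)\leq C\eps_0$.

Suppose that $g_e(s)>3\eps_0$. Along this last part of the walk, $U_e-N_e$ starts at $g_e(s)+O(\ell)$, has jumps of size $O(\ell)$, and ends below $C\ell$. Hence the walk contains a point $P=(s-\tau,x)$ with $\eps_0<U_e(P)-N_e(P)\leq2\eps_0$. Put
\[
D=q_e(s)-N_e(P),\qquad\chi(r)=\tau f(r)+rx .
\]
Up to $O(\ell)$, $D$ is $\ell$ times the number of jumps since the last visit. Thus \eqref{good} gives $\chi\leq D+C\eps_0$ on $J$. Since $P$ is tied, \eqref{tied} and (S2) give $D\leq\chi(\sigma)+3\eps_0$. By concavity, for every $r\in[0,1]$,
\[
\chi(r)\leq2\chi\Big(\frac{r+\sigma}2\Big)-\chi(\sigma)\leq D+C\eps_0 .
\]
Therefore $U_e(s,0)\leq U_e(P)+\max_{[0,1]}\chi\leq q_e(s)+C\eps_0$, as required.

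\step{i.C}{Equal sharing.}
Let roads $1$ and $2$ enter a merge. We choose a large constant $M$, then a much larger constant $K$, and finally take $\ell$ small. In this step $c$ and $C$ do not depend on $M$ or $K$. Put $h=M\eps_0$. After subdividing the time interval in (S4), it suffices to derive a contradiction from
\begin{equation}\label{contra}
t_2-t_1<\tau_0,\qquad g_1>K\eps_0\ \text{on }[t_1,t_2],\qquad q_2(t_2)-q_2(t_1)>q_1(t_2)-q_1(t_1)+K\eps_0 .
\end{equation}
We pair the vehicles of the two roads and look at the first pair in which the vehicle of road $2$ does not cross later. We show that it needs a definite lead to do so, and that no such lead can travel through the queue on road $1$.

\emph{Pairing.} Let $y_1,y_2,\dots$ be the vehicles that cross from road $1$ after $t_1$, in order. Let $z_{1-m},z_{2-m},\dots$ be those of road $2$, where $m=\lfloor K\eps_0/\ell\rfloor$. The same symbols denote their positions, \emph{frozen at $0$} after crossing, and $y_0\equiv0$ counts as having crossed. Let $T(\cdot)$ be the crossing time, which is infinite if there is no such vehicle. By \eqref{contra} there is a least $i\geq1$ with $T(z_i)\leq T(y_i)$, and $T(z_i)\leq t_2$. Thus
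\begin{equation}\label{order}
T(y_j)<T(z_j)\qquad\text{for }1\leq j<i.
\end{equation}
Put $t_*=T(z_{i-1})$ and $u_j=z_j-y_j$. We shall use the following fact, for $j\geq1$.
\begin{itemize}
\item[(O)] Suppose that $y_{j-1},z_{j-1}$ have crossed, that $y_j,z_j$ have not, and that one of the latter crosses by $t_2$. If one of $y_j,z_j$ is strictly nearer to the junction, then it crosses strictly first.
\end{itemize}
Indeed, $z_{j-1}$ stays on the outgoing road until $t_2$. So the first vehicles of roads $1$ and $2$ both follow the last vehicle of that road, and they solve the same scalar equation.

\emph{The box.} By Lemma \ref{lem:micro}(b), distinct crossing times are at least $\ell/V$ apart. At least $m$ vehicles leave road $2$ during $(t_1,t_*]$. Hence $t_*-h>t_1$, and at least $m-Vh/\ell-1$ of them leave before $t_*-h$. Let
\[
B=[t_*-h,t_*]\times[-2Vh,0].
\]
Every vehicle of road $2$ in $B$ has already moved on that road, since otherwise at most $2Vh/\ell+C_0$ vehicles could have left before it. So Lemma \ref{lem:micro}(a) applies to it.

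For $P\in B$ we have $U_1(P)-N_1(P)\geq g_1(t_*)-Ch>\eps_0$, so all of $B$ is tied on road $1$. By \eqref{tied}, the stretches of road $1$ without vehicles in $B$ have length at most $C_2\ell\lambda$, where $C_2$ does not depend on $M$ or $K$. In particular $y_i$ exists and $y_i(t_*)\geq-Vh$. By (O), $u_i(t_*)\geq0$. It follows that all $y_j,z_j$ with $0\leq j\leq i$ stay in $B$ during $[t_*-h,t_*]$.

\emph{A lower bound for the lead.} Let $t_0=t_*-\ell/(2V)$. During $[t_0,t_*)$ the vehicle $y_i$ is first on its road, by \eqref{order} and the separation of crossing times. Its leader, if any, is at $x\geq\ell/2$, by Lemma \ref{lem:micro}(b) at time $t_*$. The leader of $z_i$ is $z_{i-1}<0$. So, whenever $u_i\geq-\ell/4$, we have, with $\xi=-z_i/\ell\in[1,2Vh/\ell]$,
\[
\dot u_i\leq w(\xi)-w(\xi+\tfrac14)\leq-c\,\ell^2/h^2 .
\]
Integrating backward from $u_i(t_*)\geq0$ gives
\begin{equation}\label{lead}
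u_i(t_0)\geq c\,\ell\,(M\lambda)^{-2}.
\end{equation}

\emph{An upper bound for the lead.} Let
\[
\beta=\frac{2C_2\lambda}{\log\lambda},\qquad\Phi_j(t)=\exp\frac{j\ell+\sigma y_j(t)-\frac34Ft}{\beta\ell}.
\]
The maximum of $u_j/\Phi_j$ over $1\leq j\leq i$ and $t\in[t_*-h,t_0]$ is positive. Suppose that it is attained at $(j,t)$ with $t>t_*-h$.

Since $u_j>0$, the vehicle $y_j$ has not crossed. Neither have $z_j$ and $z_{j-1}$. For $j=i$ this holds because $t<t_*$, and for $j<i$ it follows from \eqref{order} and (O). Put $\xi=(y_{j-1}-y_j)/\ell\in[0,C_2\lambda]$. Then $\dot y_j\geq w(\xi)$ and $\dot z_j=w(\xi')$, where $\xi'=\xi+(u_{j-1}-u_j)/\ell\geq1$. By maximality, or by $u_0\leq0$ if $j=1$, we have $u_{j-1}/u_j\leq\exp((\sigma\xi-1)/\beta)$. Now \eqref{tangent} gives
\[
\beta\ell\,\frac{\dot u_j}{u_j}\leq\beta\omega(\xi)\Big(\exp\frac{\sigma\xi-1}\beta-1\Big)\leq\omega(\xi)(\sigma\xi-1)+\frac{C\sqrt\lambda}\beta .
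\]
Here we used $\omega(\xi)(\sigma\xi-1)^2\leq C$ and $\exp(\xi/\beta)\leq\sqrt\lambda$. On the other hand, \eqref{tangent} with $s'=1/\sigma$ gives
\[
\beta\ell\,\frac{\dot\Phi_j}{\Phi_j}\geq\sigma w(\xi)-\frac34F\geq\omega(\xi)(\sigma\xi-1)+\frac F4 .
\]
Since $\sqrt\lambda/\beta\to0$, the left derivative of $u_j/\Phi_j$ is negative. This contradicts maximality.

The maximum is therefore attained at $t'=t_*-h$, for some $j$ with $y_j(t')<0$. By \eqref{tied} and the definition of $i$,
\[
j\ell+\sigma y_j(t')\geq q_1(t')-q_1(t_1)-C\eps_0,\qquad
i\ell+\sigma y_i(t_0)\leq q_1(t_*)-q_1(t_1)+\ell .
\]
By \eqref{order}, at least as many vehicles leave road $2$ as road $1$ during $(t',t_*]$. So \eqref{cap} gives $q_1(t_*)-q_1(t')\leq(Fh+\eps_0)/2$. For large $M$ we obtain
\[
\beta\ell\log\frac{\Phi_i(t_0)}{\Phi_j(t')}\leq\frac{Fh}2-\frac{3Fh}4+C\eps_0\leq-\frac{Fh}8 .
\]
As $u_j(t')\leq2Vh$, it follows that
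\[
u_i(t_0)\leq2Vh\exp\Big(-\frac{Fh}{8\beta\ell}\Big)\leq CM\ell\,\lambda^{1-cM}.
\]
If $cM\geq4$ and $\ell$ is small, this contradicts \eqref{lead}. Hence (S4) holds, and $N_\ell$ is a $C\eps_\ell$-solution.

\step{i.D}{A full road keeps making room.}
This step is needed only if there is a diverge, so we assume $\bar\rho\leq\rho_*<1$. Let $N$ be any $\eps$-solution, with $\eps>0$ small. For an outgoing road $e$ of a junction, write $S_e(t)=U_e(t,0)$. We claim that
\begin{equation}\label{room}
g_e(t)\leq\eps\quad\Longrightarrow\quad S_e(t-h)\leq S_e(t)-ch+C\eps\quad\text{for }0\leq h\leq t.
\end{equation}
Since $S_e$ is nondecreasing, it is enough to treat $h>0$ below a small constant. The claim is trivial for $t=0$. Assume that it holds at all junctions for $t\leq m\tau_0$.

First, let $k$ be an incoming road of a junction, with $g_k>\eps$ on $[t_1,t_2]\subset[0,m\tau_0]$. Then
\begin{equation}\label{progress}
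q_k(t_2)-q_k(t_1)\geq c(t_2-t_1)-C\eps .
\end{equation}
By (S4), it suffices to prove this for $Q$. Take the time $s$ given by (S3) for $t_2$. If $s\leq t_1$, use \eqref{cap}. Otherwise some outgoing road $e'$ has $g_{e'}(s)\leq\eps$, and the induction hypothesis gives
\[
Q(s)-Q(t_1)\geq q_{e'}(s)-q_{e'}(t_1)\geq S_{e'}(s)-S_{e'}(t_1)-2\eps\geq c(s-t_1)-C\eps .
\]
Adding the inequality of (S3) proves \eqref{progress}.

Second, for a point $(0,y)$ of $e$, and $0\leq s'\leq s$ with $s>0$,
\begin{equation}\label{initial}
S_e(s')\leq N_e(0,y)+\Gamma(s,-y)-f(\rho_*)(s-s')+C\eps .
\end{equation}
To see this, test $S_e(s')$ with the point $(0,ys'/s)$, and use $\bar\rho\leq\rho_*$, the homogeneity of $\Gamma$, and $\Gamma(s,-y)\geq sf(\rho_*)+\rho_*y$.

Now let $t\leq(m+1)\tau_0$ and $g_e(t)\leq\eps$. Take a point that realizes $S_e(t)$ up to $\eps$. If it lies at time $0$, then \eqref{initial} proves \eqref{room}. Otherwise it is $(t',L)$, with $L=L_e$, and we can take $t'\leq m\tau_0$ by \eqref{delay}. Let $\hat g$ be the function $g_e$ of the junction at the exit of $e$.

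Suppose that $\hat g>\eps$ on $[(t'-h/2)^+,t']$. Then $t'>h/2$. Testing $S_e(t-h/2)$ with $(t'-h/2,L)$ and using \eqref{progress} proves \eqref{room}.

Otherwise $\hat g(t'')\leq\eps$ for some $t''$ in that interval. Then there is a point $P$, at time $0$ or at the entrance of $e$, such that
\[
S_e(t)\geq N_e(P)+\Gamma\big((t'',L)-P\big)+\Gamma(t-t',-L)-3\eps .
\]
If $P$ lies at time $0$, use subadditivity and \eqref{initial}, with $s=t-t'+t''\geq t-h/2$ and $s'=t-h$. If $P$ lies at the entrance, note that $f'(\sigma)=0$ implies $\Gamma(\tau,-L)\geq F\tau+\sigma L+\gamma$ for all $\tau\leq t_f$, with a constant $\gamma>0$. Together with $\Gamma(\tau,L)\geq F\tau-\sigma L$ and (S2), this gives
\[
S_e(t)\geq q_e(t)+\gamma-Fh/2-4\eps .
\]
For small $h$ and $\eps$ this contradicts $g_e(t)\leq\eps$. The induction is complete.

\step{i.E}{Stability.}
Let $N$ and $\tilde N$ be $\eps$-solutions, with $\eps>0$. We claim that
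\begin{equation}\label{stab}
|N^\alpha-\tilde N^\alpha|\leq C\eps\qquad\text{for all }\alpha .
\end{equation}
We may assume that $\eps$ is small. The claim holds at $t=0$. Assume it for $t\leq m\tau_0$, and consider times $t\leq(m+1)\tau_0$. By \eqref{delay}, at every junction we have
\begin{equation}\label{UU}
|U_e(t,0)-\tilde U_e(t,0)|\leq C\eps .
\end{equation}

\emph{From roads to paths.} Let $P,P'$ lie at the exit of a road $e$, and let $\zeta\geq0$. Then
\begin{equation}\label{fifo}
N_e(P)\leq\tilde N_e(P')+\zeta\quad\Longrightarrow\quad N^\alpha(P)\leq\tilde N^\alpha(P')+\zeta+C\eps\quad\text{for all paths $\alpha$ through $e$.}
\end{equation}
Indeed, consider the curve that runs along the initial line from the exit to the entrance, and then along the entrance up to time $m\tau_0$. On it, $N_e$ is nondecreasing with jumps of size at most $\eps$. It starts at a value at most $N_e(P)$, and by (S2) it ends at a value at least $N_e(P)-\eps$. So the curve contains a point $P_0$ with $|N_e(P_0)-N_e(P)|\leq C\eps$. At $P_0$ the estimate \eqref{stab} is known. Apply (S1) to $N$ at $P,P_0$ and to $\tilde N$ at $P_0,P'$.

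\emph{The total count at a junction.} We show that $\tilde Q(t)\leq Q(t)+C\eps$. The reverse inequality follows by symmetry. By (S3) for $N$ and \eqref{cap} for $\tilde N$, it suffices to do this at the time $s$ given by (S3). If $g_e(s)\leq\eps$, then \eqref{UU} gives $\tilde q_e(s)\leq q_e(s)+C\eps$. This settles the case of all incoming roads, and that of the outgoing road of a merge.

It remains to treat an outgoing road $e$ of a diverge with $g_e(s)\leq\eps$. Suppose that $\tilde Q(s-h)\geq Q(s)$ for some $h\in[0,s]$. Apply \eqref{fifo} to the incoming road and sum over the paths through $e$. With \eqref{UU} and \eqref{room}, we get
\[
q_e(s)\leq\tilde q_e(s-h)+C\eps\leq S_e(s-h)+C\eps\leq q_e(s)-ch+C\eps .
\]
So, if $h$ is a large multiple of $\eps$, either $h>s$ or $\tilde Q(s-h)<Q(s)$. In both cases \eqref{cap} gives $\tilde Q(s)\leq Q(s)+C\eps$.

\emph{The shares at a merge.} Let the merge have $\nu$ incoming roads. Put $u_k=q_k-\tilde q_k$ and $u^*=\sup_{k,t}|u_k(t)|$. We know that $|\sum_ku_k|\leq C\eps$. By \eqref{UU}, for a large constant $C_3$, the inequality $u_k<-C_3\eps$ implies $g_k>\eps$, and $u_k>C_3\eps$ implies $\tilde g_k>\eps$. We claim that
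\begin{equation}\label{osc}
u_{k'}(t)-u_k(t)\leq u^*+C\eps\qquad\text{for all }k,k',t .
\end{equation}
This is clear unless $u_k(t)<-C_3\eps$ and $u_{k'}(t)>C_3\eps$. In that case take the largest interval ending at $t$ on which both inequalities hold. They fail at time $0$, and the jumps of $u_k,u_{k'}$ are $O(\eps)$, so \eqref{osc} holds near the left end of this interval. On the interval, $u_{k'}-u_k$ grows by at most $2\eps$, by (S4) for $N$ and for $\tilde N$. This proves \eqref{osc}. Summing \eqref{osc} over one of the two indices gives $\nu u^*\leq(\nu-1)u^*+C\eps$, that is, $u^*\leq C\eps$.

We now control $N_e-\tilde N_e$ at the exit of every road. By \eqref{fifo}, the estimate \eqref{stab} holds at all junctions. It also holds at the origins, where the counts are constant. Then (S2) gives $|N_e-\tilde N_e|\leq C\eps$ inside the roads. The proof of \eqref{fifo}, with the curve extended to the current time, now applies to interior points and gives \eqref{stab}. On an infinite road the curve starts at $x=\infty$, where the initial counts are $O(\eps)$. This completes the induction.

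\emph{End of the proof of (i).} By \eqref{stab}, the counts $N_\ell$ of the standard discretization converge uniformly as $\ell\to0$. Conditions (S1) and (S2) pass to the limit, which is therefore Lipschitz. The functions $g_e$ converge uniformly. So (S3) passes to the limit along a subsequence of the times $s$, and (S4) does so because a positive continuous function on $[t_1,t_2]$ has a positive minimum. The limit is thus a solution. Its uniqueness and the error bound follow from \eqref{stab}.

\step{ii}{The distances.}
Define $Y_\ell^\alpha$ from $N_\ell^\alpha$ as $Y^\alpha$ is defined from $N^\alpha$, with $\sup\emptyset=0$. Then $Y_\ell^\alpha(t,m)$ is the position of the $\lceil m/\ell\rceil$-th vehicle of path $\alpha$ from the front, if there is one, and
\[
(\Dftl_p)^p=\sum_\alpha\int_0^\infty\DG(Y_\ell^{\alpha,\flat},Y_\ell^{\alpha,\sharp})^p\,dm .
\]
All mass stays in a bounded set. By Fubini's theorem and (i), in path coordinates,
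\[
\int_0^\infty|Y_\ell^\alpha-Y^\alpha|\,dm=\int_0^\infty|N_\ell^\alpha-N^\alpha|\,dx\leq C\eps_\ell .
\]
On this bounded set the cost $\DG^p$ is bounded and Lipschitz. The first estimate follows.

Let $\hat\pi$ be the sum of the images of Lebesgue measure on $(0,\mathcal M_\alpha)$ under the maps $Y_\ell^\alpha$. It is within $C\eps_\ell$ of $\rho\,dx$ in $W_1$, and within $C\eps_\ell$ of $\pi$ in total variation. The optimal transport cost is Lipschitz with respect to both kinds of change in its marginals. For the first kind, compose transport plans. For the second, keep the part of an optimal plan that fits under the new marginals and couple the remainders arbitrarily. This gives the second estimate.

\step{iii}{The exact formulas.}
On the line, the monotone rearrangement is optimal for the cost $|x-y|^p$ \cite[Sect.~2.2]{Vi}. The vehicles of a path keep their order, and $Y^\alpha$ is monotone in $m$. So on each path the plans that define $\Dftl_p$ and $\Dpath_p$ are the monotone ones.
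\end{proof}

\section{Counterexamples}\label{sec:ex}

\subsection{The rate cannot be improved}

\begin{example}[single road]
Let $v(\rho)=1-\rho$ and, after a translation, $\bar\rho^\flat=\frac12\mathbf 1_{[-2,0]}$. Let $\bar\rho^\sharp$ be Lipschitz, of mass $1$ and supported far to the left. Use the standard discretization with $1/\ell$ an integer, and number the vehicles $j=0,1,\dots$ from the front. Fix $t_f\leq1$ so small that $\rho^\sharp$ stays Lipschitz. We show that, for small $\ell$,
\begin{equation}\label{sharp}
\Dftl_1-\Dlwr_1\geq c\,\ell\log(1/\ell)\qquad\text{at time }t_f .
\end{equation}
Since the supports are ordered, both distances are differences of first moments.

In run $\sharp$, put $h_j=j\ell-N(t,y_j)$. Then $h_0\equiv0$, $h_j(0)=0$ and $\dot h_j=\rho\dot y_j-f(\rho)$. Lemma \ref{lem:cons}, applied at the largest and the smallest $h_j$, gives $|h_j|\leq C\ell$. So the error in the first moment is $O(\ell)$.

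In run $\flat$, we have $Y(t,m)=t-2\sqrt{tm}$ for $m\leq t/4$ and $Y(t,m)=t/2-2m$ for $m\geq t/4$. This function is convex in $m$ and satisfies $Y_t=w(-Y_m)$. Take $\psi\in C_c^\infty((0,\frac14))$ with $0\leq\psi\leq1$ and $\psi\not\equiv0$, and a large constant $R$. Put
\[
z(t,m)=Y(t,m)+\frac\ell4\,\psi\Big(\frac mt\Big)\log^+\frac t{R\ell},\qquad
E=w\Big(\frac{z(t,m-\ell)-z(t,m)}\ell\Big)-z_t(t,m)\quad(m\geq\ell).
\]
If $t<R\ell$, or if $[m-\ell,m]$ does not meet $t\operatorname{spt}\psi$, then $E\geq0$ by convexity. Otherwise $m/t$ lies in a fixed compact subset of $(0,\frac14)$. Taylor's formula, with $w'(-Y_m)=m/t$, then gives
\[
E=\frac\ell{4\sqrt{tm}}-\frac{\ell}{4t}\,\psi\Big(\frac mt\Big)+O\Big(\frac{\ell^2}{t^2}\Big(1+\log\frac t{R\ell}\Big)^2\Big)\geq\frac\ell t\Big(\frac14-\frac CR\Big)\geq0 .
\]
The comparison principle for \eqref{ftl} on a single road yields $y_j(t)\geq z(t,j\ell)$. Summing over $j$, we find that the microscopic first moment exceeds the macroscopic one by at least $c\ell\log(1/\ell)$. This proves \eqref{sharp}.
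\end{example}

\subsection{The assumptions at junctions are needed}

In each of the next two examples, both runs have the \emph{same} macroscopic data and velocity law, and are admissible with $\delta=O(\sqrt\ell)$. Yet the masses that cross the junction by a fixed time differ by an amount that does not tend to $0$. By Lemma \ref{lem:micro}(c), $W_p(\pi^\flat,\pi^\sharp)$ and $\Dftl_p$ then stay bounded away from zero. So no choice of macroscopic junction rule can make Theorem \ref{thm} true in these cases. Step (i.A) did not use (H2) or the bound $\rho_*$, so (S2) remains available.

\begin{example}[crossing]
Roads $1$ and $2$ enter a junction, and roads $a$ and $b$ leave it. Each of the four paths has density $\sigma/2$ on $[-1,0]$. Let $\ell=\sigma/(2m^2)$, and place vehicles at $-j\ell/\sigma$, $1\leq j\leq2m^2$, on both incoming roads. Fix $0<t\leq\sigma/F$.

In run $\flat$ the destinations are $a,b,a,b,\dots$ on road $1$ and $b,a,b,a,\dots$ on road $2$. The two $j$-th vehicles always have the same coordinate, and each follows one of the two $(j-1)$-th vehicles. So they move as on a single road, and $q_1(t)+q_2(t)\to2Ft$.

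In run $\sharp$ the destinations on road $1$ alternate in blocks of $m$ vehicles instead. While one block crosses, its outgoing road also receives half of the vehicles from road $2$, up to one vehicle. Apply (S2) to that outgoing road and sum over the $2m$ blocks. This gives
\[
q_1(t)+\tfrac12q_2(t)\leq Ft+Cm\ell\log(1/\ell)=Ft+o(1).
\]
As $q_2(t)\leq Ft+o(1)$, we get $q_1(t)+q_2(t)\leq\frac32Ft+o(1)$. The mechanism is the head-of-line blocking known from packet switches \cite{KHM}.
\end{example}

\begin{example}[jammed diverge]
One road splits into roads $a$ and $b$. Road $a$ has density $1$ on $[0,1]$. The incoming road has density $\sigma$ on $[-1,0]$, all of it bound for $b$. Redirect $\lfloor\ell^{-1/2}\rfloor$ vehicles of the incoming road to $a$: the last ones in run $\flat$, and the first ones in run $\sharp$. Fix a small $t>0$.

In run $\flat$, the vehicles bound for $b$ move as on a single road, so $q_b(t)\to Ft$. In run $\sharp$, (S2) and $\Gamma(t,-1)=1$ show that only $O(\log(1/\ell))$ vehicles enter road $a$ by time $t$. The other redirected vehicles block the incoming road, and $q_b(t)\to0$.
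\end{example}

\section{Conclusions}\label{sec:concl}

On networks of merges and diverges, the path-based FtL model has a unique many-particle limit. The junctions cause no loss in the order of accuracy, which is $\ell\log(1/\ell)$ as on a single road. Both ways of comparing vehicles survive the limit. Interchangeable vehicles lead to the Wasserstein distance between the total densities, and labelled vehicles lead to $\Dpath_p$. At a crossing, or at a diverge with a jammed exit, the densities no longer determine the limit, and a macroscopic description would have to retain some information on how the destinations are interleaved.

\begin{thebibliography}{99}
\small
\bibitem{DR} M. Di Francesco, M. D. Rosini. Rigorous derivation of nonlinear scalar conservation laws from follow-the-leader type models via many particle limit. \emph{Arch. Ration. Mech. Anal.} 217 (2015).
\bibitem{DFR} M. Di Francesco, S. Fagioli, M. D. Rosini. Deterministic particle approximation of scalar conservation laws. arXiv:1605.05883.
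\bibitem{HR} H. Holden, N. H. Risebro. Follow-the-Leader models can be viewed as a numerical approximation to the Lighthill--Whitham--Richards model for traffic flow. arXiv:1702.01718.
\bibitem{ABR} F. Ancona, M. Bentaibi, F. Rossi. On the continuum limit of the Follow-the-Leader model and its stability. arXiv:2403.11526.
\bibitem{DF} M. Di Francesco. The Follow-the-Leader scheme with non-monotone velocity. arXiv:2607.28195.
\bibitem{Or} M. C. {\O}rke. Convergence rate for a semidiscrete approximation of scalar conservation laws. arXiv:2504.10951.
\bibitem{CSal} E. Cristiani, M. C. Saladino. Comparing comparisons between vehicular traffic states in microscopic and macroscopic first-order models. arXiv:1803.05735.
\bibitem{CSah} E. Cristiani, S. Sahu. On the micro-to-macro limit for first-order traffic flow models on networks. \emph{Netw. Heterog. Media} 11 (2016); arXiv:1505.01372.
\bibitem{CHM} R. M. Colombo, H. Holden, F. Marcellini. On the microscopic modeling of vehicular traffic on general networks. arXiv:2002.09512.
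\bibitem{CF} P. Cardaliaguet, N. Forcadel. Microscopic derivation of a traffic flow model with a bifurcation. arXiv:2111.07619.
\bibitem{Ca} P. Cardaliaguet. A microscopic derivation of a traffic flow model on a junction with two entry lines. arXiv:2409.01047.
\bibitem{BC} M. Briani, E. Cristiani. An easy-to-use algorithm for simulating traffic flow on networks: theoretical study. \emph{Netw. Heterog. Media} 9 (2014).
\bibitem{Ne} G. F. Newell. A simplified theory of kinematic waves in highway traffic, part I. \emph{Transp. Res. B} 27 (1993).
\bibitem{HPS} K. Han, B. Piccoli, W. Y. Szeto. Continuous-time link-based kinematic wave model: formulation, solution existence, and well-posedness. arXiv:1208.5141.
\bibitem{Ji} W.-L. Jin. Continuous formulations and analytical properties of the link transmission model. arXiv:1405.7080.
\bibitem{Da} C. F. Daganzo. The cell transmission model, part II: network traffic. \emph{Transp. Res. B} 29 (1995).
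\bibitem{HPF} K. Han, B. Piccoli, T. L. Friesz. Continuity of the path delay operator for dynamic network loading with spillback. arXiv:1501.04241.
\bibitem{DuR} P. Dupuis, K. Ramanan. A Skorokhod problem formulation and large deviation analysis of a processor sharing model. \emph{Queueing Systems} 28 (1998).
\bibitem{LL} J.-M. Lasry, P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. \emph{Math. Ann.} 283 (1989).
\bibitem{KD} H. J. Kushner, P. Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, 2001.
\bibitem{CD} L.-P. Chaintron, S. Daudin. Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton--Jacobi equations. arXiv:2506.13255.
\bibitem{Vi} C. Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem{KHM} M. Karol, M. Hluchyj, S. Morgan. Input versus output queueing on a space-division packet switch. \emph{IEEE Trans. Commun.} 35 (1987).
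\end{thebibliography}

\end{document}
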